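# Stochastic Weight Averaging without Early Stopping: Tight Rates for Convex Losses under Staged Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for stochastic weight averaging (SWA) on convex losses grow with the number of steps $T$, just as they do for stochastic gradient descent (SGD). We show that under a suitable sampling order, averaging removes this growth. We study projected SGD on convex Lipschitz losses over a bounded domain of any dimension, with a constant step size of order $n^{-1/2}$, no regularization and no restarts. The $n$ examples are released in $\sqrt n$ blocks at regular intervals, and SGD samples from those released so far, with or without replacement. For losses of fixed smoothness, SWA then has the minimax expected excess risk $O(n^{-1/2})$ for **every** $T\ge n^2$. The gain comes from averaging. On an explicit smooth problem, once $T$ exceeds a larger polynomial in $n$, most iterates of the same run, including the last, have constant excess risk. So does SWA under ordinary sampling. Without smoothness, and for $T\ge112n^2$, the best worst-case rate of SWA over all sampling rules is $\Theta(n^{-1/4})$. Both upper bounds extend to any warm-started optimizer that fits each stage accurately, and for exact optimizers we determine the rate at every level of smoothness.

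## 1. Introduction

SWA returns the mean of the SGD iterates in place of the last one (Izmailov et al., 2018). It costs almost nothing and often lowers the test error. A basic question is whether the gain can be qualitative: can the average generalize when the iterates that form it overfit?

The usual tool for this question is uniform stability (Bousquet & Elisseeff, 2002). For smooth, convex, $L$-Lipschitz losses and step size $\alpha$, Hardt et al. (2016) bound the generalization error of SGD by $2\alpha L^2T/n$. Wang et al. (2024a) ask how averaging and the sampling scheme change this dependence on $T$. They obtain $\alpha L^2T/n$ with replacement, and state a bound logarithmic in $T$ for one pass without replacement. The logarithmic bound already fails for linear losses (Remark 4.7), which leaves a gain of a factor of two. Existing theory therefore tells SWA to stop early. Lower bounds appear to agree, since long runs can overfit in convex problems with or without averaging (Amir et al., 2021; Vansover-Hager et al., 2025; Burla & Livni, 2026).

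These lower bounds concern algorithms that draw on the whole training set from the start. We show that the conclusion changes if the same data are released gradually. There are three difficulties. ① The iterates still overfit, so no bound can be inherited from them. We show instead that their conditional means generalize, and that the deviations from those means cancel. ② A warm-started run remembers the order of the data. The newest examples are a tiny part of the training pool and are not exchangeable with the rest, so a small training loss says little about them. We compare the run with a *shadow run* restarted at each stage. The two may stay far apart, but the Bregman divergence between them on the training losses must become small. ③ A matching lower bound for non-smooth losses must hold for SGD itself under every sampling rule. We build a convex loss on which SGD simulates an adversary with memory.

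*Table 1.* Worst-case expected excess risk for convex Lipschitz losses on a bounded domain, with $\alpha=D/(L\sqrt n)$ and $T\ge n$. The diameter $D$, the Lipschitz constant $L$ and the smoothness are treated as constants. "Large $T$" means above a fixed polynomial in $n$.

| SETTING | OUTPUT | EXCESS RISK |
|---|---|---|
| Smooth, ordinary sampling | SWA | $O(T/n^{3/2})$ with replacement (Hardt et al., 2016) |
| | SWA | $\Omega(1)$ for large $T$, Theorem 6.1 |
| Smooth, staged sampling | Last iterate | $\Omega(1)$ for large $T$, Theorem 6.1 |
| | **SWA** | $\Theta(n^{-1/2})$ for all $T\ge n^2$, Corollary 4.4 |
| Non-smooth, any sampling | All but $8n^2$ iterates | $\Omega(1)$, Theorem 5.2 |
| Non-smooth, best sampling | **SWA** | $\Theta(n^{-1/4})$ for all $T\ge112n^2$, Theorems 5.1 and 5.2 |

### 1.1. Our Contributions

The following results concern convex Lipschitz losses on a bounded domain.

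- For smooth losses, we prove a dimension-free risk bound for SWA under staged sampling that *decreases* with $T$. It reaches the minimax rate at $T=n^2$ and stays there, with or without replacement.
- We show that neither ingredient can be dropped. On one smooth problem, removing the averaging or the staging raises the long-run excess risk to a constant.
- For non-smooth losses, we determine the best long-run rate of SWA over all sampling rules, including data-dependent ones. It is $n^{-1/4}$.
- For arbitrary warm-started exact minimizers, we determine the optimal rate of checkpoint averaging for every smoothness constant.

## 2. Related Work

**SWA algorithm.** Averaging in stochastic approximation is classical (Polyak & Juditsky, 1992). Online-to-batch conversion bounds the risk of the average by the mean risk of the iterates (Cesa-Bianchi et al., 2004), so it cannot separate the two. Guo et al. (2020) and Wang et al. (2024b) give stability bounds for other averaging weights, and their convex bounds also grow with the training time. Averages of *separately trained* models are studied in bagging (Breiman, 1996; Larsen, 2023; Soloff et al., 2024) and in distributed estimation (Zhang et al., 2013). Our checkpoints come from one run, and each depends on all earlier ones.

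**Generalization analysis.** Empirical risk minimizers can overfit in stochastic convex optimization unless $n$ is comparable to the dimension (Shalev-Shwartz et al., 2009; Feldman, 2016; Carmon et al., 2024). The dimension-free guarantees for multi-pass SGD of Hardt et al. (2016), Bassily et al. (2020) and Lei & Ying (2020) need early stopping or strong convexity. We borrow the decomposition of a loss at the population minimizer from Carmon et al. (2024), and the use of self-bounding from Srebro et al. (2010). Our lower bounds adapt the idea of storing the history in the iterate (Livni, 2024) and that of linking gradient noise to a bad minimizer (Burla & Livni, 2026).

**Sampling schemes.** Nagaraj et al. (2019) introduced the coupling that we use for sampling without replacement. Nikolakakis et al. (2025) show that, without a domain constraint, data-independent batch schedules share the same worst-case generalization error. Growing pools have been used to save computation on strongly convex problems (Daneshmand et al., 2016). Repeated steps on fresh batches have been analyzed with a proximal term or a limited number of repeats (Wang et al., 2017; Agarwal et al., 2020).

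The closest work is Wang et al. (2024a), which poses the question of how averaging and sampling together affect generalization. To our knowledge, no earlier dimension-free bound for unregularized SGD on general smooth convex losses remains nontrivial as $\alpha T\to\infty$.

## 3. Preliminary

### 3.1. Problem Setup

Let $W\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. Each loss $g(\cdot,z)$ is convex on $\mathbb R^d$. We fix subgradients $\nabla g(w,z)$ and assume $\|\nabla g(w,z)\|\le L$ on $W$. The loss is *$\beta$-smooth* if $\nabla g(\cdot,z)$ is $\beta$-Lipschitz on $\mathbb R^d$. All maps are assumed measurable.

The sample $S=(z_1,\dots,z_n)$ is i.i.d. from $\mathcal D$, and $g_j=g(\cdot,z_j)$. Define
$$R(w)=\mathbb E_{z\sim\mathcal D}\,g(w,z),\qquad R_I(w)=\frac1{|I|}\sum_{j\in I}g_j(w),\qquad \mathcal E(w)=R(w)-R(w^*),$$
where $w^*$ minimizes $R$ over $W$. We write $R_S$ for $R_{\{1,\dots,n\}}$. The Bregman divergence of $g_j$ is
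$$B_j(w,v)=g_j(w)-g_j(v)-\langle\nabla g_j(v),w-v\rangle\ge0 .$$

For every learner, some linear loss on an interval forces $\mathbb E\,\mathcal E\ge cLD/\sqrt n$, with $c>0$ universal (Nemirovski & Yudin, 1983). This is the minimax benchmark.

### 3.2. SGD and SWA Algorithm

From a fixed $w_1\in W$, with $\Pi_W$ the Euclidean projection, set
$$w_{t+1}=\Pi_W\big(w_t-\alpha\nabla g_{i_t}(w_t)\big),\qquad \bar w_T=\frac1T\sum_{t=1}^Tw_t .$$

**Definition 3.1** (Staged sampling). Let $1\le r\le K$. Split the indices into blocks $Q_1,\dots,Q_K$ of size $\ell=n/K$, and the run into $K$ stages of $T/K$ steps. The *pool* $P_k$ is the union of the last $\min(k,r)$ blocks among $Q_1,\dots,Q_k$. In stage $k$ the indices are drawn from $P_k$, independently of the data and of other stages, in one of two ways:

- *With replacement:* independently and uniformly.
- *Without replacement:* in successive passes, each following a new uniform permutation. The last pass may be cut short.

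The choice $K=1$ is ordinary sampling, $r=K$ keeps all released data, and $r=1$ uses only the newest block. We assume that $n$ is a perfect square and that $K$ divides $n$ and $T$. This only simplifies notation: leftover examples can be discarded, and fewer than $K$ leftover steps move $\bar w_T$ by at most $DK/T$.

More generally, a *staged optimizer* outputs at stage $k$ a checkpoint $x_k\in W$, computed from blocks $1,\dots,k$ and independent randomness. It may remember everything it has seen. It returns $\bar x=\frac1K\sum_kx_k$. We call it *$\varepsilon$-accurate* if
$$\frac1K\sum_k\mathbb E\big[R_{P_k}(x_k)-\min_WR_{P_k}\big]\le\varepsilon ,$$
and *exact* if $\varepsilon=0$. SWA is the staged optimizer whose $x_k$ is the mean of the iterates in stage $k$.

Let $\mathcal F_k$ be generated by the blocks and the randomness of stages $1,\dots,k$. Put
$$u_k=\mathbb E[x_k\mid\mathcal F_{k-1}],\qquad \bar u=\frac1K\sum_ku_k .$$
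The vectors $x_k-u_k$ are martingale differences of norm at most $D$, so
$$\mathbb E\|\bar x-\bar u\|^2\le D^2/K.\tag{1}$$

### 3.3. Basic Properties

The proofs of the next three lemmas are in Appendix A. The first collects standard facts. Part (i) is the regret bound of Zinkevich (2003). Part (ii) is non-expansiveness, with a term kept that stability proofs normally discard.

**Lemma 3.2.** *(i) Over any $m$ consecutive steps,*
$$\frac1m\sum_t\big[g_{i_t}(w_t)-g_{i_t}(w^*)\big]\le\frac1m\sum_t\langle\nabla g_{i_t}(w_t),w_t-w^*\rangle\le\frac{D^2}{2\alpha m}+\frac{\alpha L^2}2 .$$
*(ii) Let two runs use the same index $i_t$. If the loss is $\beta$-smooth and $\alpha\le1/\beta$, then*
$$\|w_{t+1}-w'_{t+1}\|^2\le\|w_t-w'_t\|^2-\alpha B_{i_t}(w_t,w'_t).$$
*(iii) Without smoothness, such a step increases the squared distance by at most $4\alpha^2L^2$.*

The *shadow run* $w'_t$ restarts from $w_1$ at the beginning of every stage and uses the same indices as $w_t$. It appears only in the analysis.

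**Lemma 3.3.** *Fix the data, a step $t$ of stage $k$, and $j\in P_k$. The index sequence can be coupled with a copy conditioned on $i_t=j$ so that $w_t$ and $w'_t$ each change by at most $\rho$. With replacement, $\rho=0$. Without replacement, $\rho=2\alpha L\sqrt{|P_k|}$ in general, and $\rho=2\alpha L$ if the loss is $\beta$-smooth and $\alpha\le1/\beta$.*

The next lemma says that the conditional mean of a point that fits fresh data generalizes, even if the point itself does not.

**Lemma 3.4.** *Let $(z_j)_{j\in Q}$ be i.i.d. from $\mathcal D$ and independent of a $\sigma$-field $\mathcal F$. Let $f(\cdot,z)$ be convex with bounded subgradients on $W$. For any random $X\in W$, put $u=\mathbb E[X\mid\mathcal F]$. Then, for an independent $z\sim\mathcal D$,*
$$\mathbb Ef(u,z)\le\mathbb E\frac1{|Q|}\sum_{j\in Q}f(X,z_j)+D\sqrt{\frac{\mathbb E\|\nabla f(u,z)\|^2}{|Q|}} .$$

Taking $f=g$, the whole sample and the trivial $\sigma$-field gives $R(w^*)\le\mathbb ER_S(X)+LD/\sqrt n$. Hence
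$$\mathbb E[R(X)-R_S(X)]\le\mathbb E\,\mathcal E(X)+LD/\sqrt n ,$$
so our excess risk bounds for convex losses also bound the generalization error.

## 4. Generalization Bound under Smoothness

Throughout this section the loss is $\beta$-smooth. The results follow from a comparison principle: a run may depend on the order of the data, provided it is close in Bregman divergence to some point that does not. Complete proofs are in Appendix B.

**Proposition 4.1.** *Consider a staged optimizer. Suppose that for each $k$ there are random points $X_k,Y_k\in W$ with $\mathbb E[X_k\mid\mathcal F_{k-1}]=u_k$ such that:*

*(a) the joint law of $((z_j)_{j\in P_k},Y_k)$ is invariant under permutations of the $z_j$;*

*(b) $\mathbb E[R_{P_k}(V)-R_{P_k}(w^*)]\le\varepsilon_k$ for both $V=X_k$ and $V=Y_k$;*

*(c) $\frac1\ell\sum_{j\in Q_k}\mathbb EB_j(X_k,Y_k)\le\delta_k$.*

*Then*
$$\mathbb E\,\mathcal E(\bar x)\le\Phi+\frac1K\sum_k(6\varepsilon_k+4\delta_k),\qquad \Phi:=\frac{12LD}{\sqrt{r\ell}}+\beta D^2\Big(\frac8\ell+\frac1K\Big).$$

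*Proof sketch.* Subtract from each loss its tangent at $w^*$. What remains is nonnegative and smooth, so small values force small gradients. By (b), this remainder is small on the pool. By (a), it is equally small on the newest block at $Y_k$, and (c) transfers this to $X_k$. Lemma 3.4 passes to the population risk of $u_k$, and (1) passes to $\bar x$. Because the gradients are small, these steps cost $1/\ell$ and $1/K$ instead of their square roots. □

### 4.1. Sampling with Replacement

**Theorem 4.2.** *Assume that the loss is convex, $L$-Lipschitz and $\beta$-smooth, and that $\alpha\le1/\beta$. Under staged sampling with replacement,*
$$\mathbb E\,\mathcal E(\bar w_T)\le\frac{12LD}{\sqrt{r\ell}}+\beta D^2\Big(\frac8\ell+\frac1K\Big)+\frac{7rKD^2}{\alpha T}+3\alpha L^2.\tag{2}$$

*Proof sketch.* Take $(X_k,Y_k)=(w_t,w'_t)$ at a random time in stage $k$. The shadow run treats the pool symmetrically, which gives (a). The regret bound gives (b). By Lemma 3.2(ii), the Bregman divergences between the two runs sum to at most $D^2/\alpha$ over a stage of any length, which gives (c). □

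### 4.2. Sampling without Replacement

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, staged sampling without replacement satisfies (2) with $3\alpha L^2$ replaced by $15\alpha L^2+16\alpha\beta LD$.*

*Proof sketch.* The current index now depends on the iterates, and Lemma 3.3 removes this dependence. We apply the lemma after restricting to the newest block, so that its error is not multiplied by $r$. □

**Corollary 4.4.** *Let the loss be convex, $L$-Lipschitz and $\beta$-smooth. Take $K=r=\sqrt n$ and $\alpha=D/(L\sqrt n)$. With or without replacement, in every dimension and for every $T\ge n^2$,*
$$\mathbb E\,\mathcal E(\bar w_T)\le\frac{34LD+25\beta D^2}{\sqrt n}.$$

When $\beta D=O(L)$, no learner improves on this by more than a constant factor in the worst case.

### 4.3. Arbitrary Optimizers

**Theorem 4.5.** *For convex, $L$-Lipschitz, $\beta$-smooth losses, every $\varepsilon$-accurate staged optimizer satisfies $\mathbb E\,\mathcal E(\bar x)\le\Phi+10r\varepsilon$.*

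With $K=r=\sqrt n$, accuracy $\varepsilon=O(1/n)$ therefore gives the rate $n^{-1/2}$. The optimizer may use momentum, adaptive steps or any rule for choosing among minimizers.

*Remark 4.6 (Shorter runs).* Let $L,D,\beta$ be constants and $\alpha\asymp n^{-1/2}$. For $n^{2/3}\le\alpha T\le n^{3/2}$, put $\epsilon=(n\alpha T)^{-1/5}$. Choosing $K\asymp1/\epsilon$ and $r\asymp1/(n\epsilon^3)$ in (2) gives excess risk $O(\epsilon)$. For $\sqrt n\le\alpha T\le n^{2/3}$, ordinary sampling and the stability bound give $O(\alpha T/n)$. Thus every horizon $T\ge n$ admits a schedule with excess risk $O(n^{-1/3})$.

*Remark 4.7 (The role of the domain).* Take $g(w,z)=Lzw$ on $\mathbb R$, with $z$ a uniform sign. For any data-independent index sequence, $\mathbb E[z_{i_t}\cdot\frac1n\sum_jz_j]=1/n$. The expected generalization error of $\bar w_T$ is therefore exactly $\alpha L^2(T-1)/(2n)$, and slightly more if one averages $w_2,\dots,w_{T+1}$. For $30\le T\le n$ this exceeds the bound $4\alpha L^2\ln T/n$ in Theorem 4.2 of Wang et al. (2024a), so that statement cannot hold as written. The example also shows that a generalization bound independent of $T$ requires a restriction such as a bounded domain.

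## 5. Generalization Bound under Non-Smoothness

We now drop smoothness. Complete proofs are in Appendix C.

### 5.1. Sampling with or without Replacement

**Theorem 5.1.** *Let the loss be convex and $L$-Lipschitz, and take $r=1$. For all $\alpha$ and $T$, staged sampling with replacement satisfies*
$$\mathbb E\,\mathcal E(\bar w_T)\le LD\Big(\frac1{\sqrt\ell}+\frac1{\sqrt K}\Big)+\frac{D^2}{2\alpha T}+\frac{\alpha L^2}2 .\tag{3}$$
*Without replacement, add $2\alpha L^2\sqrt\ell$. For $K=\sqrt n$, $\alpha=D/(L\sqrt n)$ and every $T\ge n$, both bounds are at most $5LD\,n^{-1/4}$. For an $\varepsilon$-accurate staged optimizer, (3) holds with the last two terms replaced by $\varepsilon$.*

*Proof sketch.* Apply Lemma 3.4 to each block, then use (1). □

### 5.2. Lower Bounds for General Sampling

**Theorem 5.2.** *Fix $n$, $T$ and $\alpha\le D/(Ln^{1/4})$, and put $M=nD^2/(\alpha L)^2$. For each statement below there is a convex $L$-Lipschitz problem, with an initial point, on which it holds for every sample and every index sequence.*

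*(a) If $T\ge112M$, then $\mathcal E(\bar w_T)\ge LD\,n^{-1/4}/3136$.*

*(b) All but at most $8M$ of the iterates satisfy $\mathcal E(w_t)\ge LD/256$.*

Because the statements hold for every index sequence, they cover randomized and data-dependent sampling. For $\alpha=D/(L\sqrt n)$ we have $M=n^2$, and (a) matches Theorem 5.1.

*Proof sketch.* For (a), an adversary holds a direction that fits the old examples and fails on unseen ones. It repairs each new example with a private coordinate of size $n^{-1/4}$. After $\sqrt n$ repairs its norm budget is spent, and it switches direction. It uses only about $\sqrt n$ directions, so averaging shrinks them only to norm $n^{-1/4}$. To make SGD follow this strategy, we give each history its own coordinate. A maximum of affine functions can then steer the iterate by order $\alpha^2$ per step in any history-dependent direction. □

The same adversary settles all smoothness levels for general optimizers.

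**Theorem 5.3.** *For convex, $L$-Lipschitz, $\beta$-smooth losses, the worst-case expected excess risk of exact staged optimizers under the best choice of $(K,r)$ is*
$$\Theta\Big(\frac{LD}{\sqrt n}+\min\Big\{\frac{\beta D^2}{\sqrt n},\frac{LD}{n^{1/4}}\Big\}\Big).$$
*The lower bound also holds for arbitrary pools and arbitrary convex combinations of the checkpoints.*

*Remark 5.4 (Mild non-convexity).* Suppose $g$ is differentiable and only $g(\cdot,z)+\frac\kappa2\|\cdot\|^2$ is convex. With replacement, (3) then holds with an extra $3\kappa D^2$, again for all $T$ (Appendix C.1).

## 6. Separation from SGD

Corollary 4.4 uses both averaging and staging. The next example shows that neither suffices alone. Its proof is in Appendix D.

**Theorem 6.1.** *Let $\alpha\le1/2$ and $J=\lceil2\cdot10^5n^5/\alpha\rceil$. There is a convex problem with $\beta=1$ and $L=D=2$ such that, with or without replacement:*

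*(a) under every staged schedule, each iterate reached after at least $J$ steps of its stage has $\mathbb E\,\mathcal E(w_t)\ge1/5$;*

*(b) under ordinary sampling, $\mathbb E\,\mathcal E(\bar w_T)\ge1/7$ for all $T\ge10J$.*

Take $n\ge4$, $K=r=\sqrt n$ and $\alpha=n^{-1/2}$. On this problem, all but $KJ$ of the $T$ iterates have expected excess risk at least $1/5$. Their average has expected excess risk at most $236/\sqrt n$ for every $T\ge n^2$.

## 7. Conclusion

For convex Lipschitz losses on a bounded domain, weight averaging can replace early stopping if the data are released gradually. The run keeps overfitting, but each new block forces it to overfit in a new direction, and these directions cancel in the average. For smooth losses this achieves the minimax rate. For non-smooth losses the memory of the run limits every sampling rule to $n^{-1/4}$ in the long run.

**Limitations.** The upper bounds hold in expectation, and the stage length is fixed in advance. The results are statistical: a tuned single pass reaches $n^{-1/2}$ with less computation. We do not know whether uniform averaging can reach that rate at every horizon between $n$ and $n^2$. Theorem 5.3 concerns general optimizers, and we have not matched it for SGD at intermediate $\beta$. The lower bounds use exponential dimension. Beyond Remark 5.4, we do not treat non-convex losses.

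## References

Agarwal, N., Anil, R., Koren, T., Talwar, K., and Zhang, C. Stochastic optimization with laggard data pipelines. *NeurIPS*, 2020.

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Breiman, L. Bagging predictors. *Machine Learning*, 1996.

Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

Cesa-Bianchi, N., Conconi, A., and Gentile, C. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.

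Daneshmand, H., Lucchi, A., and Hofmann, T. Starting small: Learning with adaptive sample sizes. *ICML*, 2016.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Guo, Z., Yan, Y., and Yang, T. Revisiting SGD with increasingly weighted averaging. arXiv:2003.04339, 2020.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D., and Wilson, A. G. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

Larsen, K. G. Bagging is an optimal PAC learner. *COLT*, 2023.

Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

Livni, R. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

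Nagaraj, D., Jain, P., and Netrapalli, P. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Nikolakakis, K., Karbasi, A., and Kalogerias, D. Select without fear: Almost all minibatch schedules generalize optimally. *SIAM J. Math. Data Sci.*, 2025.

Polyak, B. and Juditsky, A. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.

Soloff, J., Barber, R. F., and Willett, R. Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

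Vansover-Hager, S., Koren, T., and Livni, R. Rapid overfitting of multi-pass SGD in stochastic convex optimization. *ICML*, 2025.

Wang, J., Wang, W., and Srebro, N. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.

Wang, P., Shen, L., Tao, Z., He, S., and Tao, D. Generalization analysis of stochastic weight averaging with general sampling. *ICML*, 2024a.

Wang, P., Shen, L., Tao, Z., Sun, Y., Zheng, G., and Tao, D. A unified analysis for finite weight averaging. arXiv:2411.13169, 2024b.

Zhang, Y., Duchi, J., and Wainwright, M. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Material

## A. Proof of Some Basic Properties

We use two standard facts about a convex $\beta$-smooth function $f$ on $\mathbb R^d$ (Nesterov, 2004):
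$$\|\nabla f(w)-\nabla f(v)\|^2\le\beta\langle\nabla f(w)-\nabla f(v),w-v\rangle,\tag{4}$$
$$\|\nabla f(w)\|^2\le2\beta f(w)\quad\text{if }f\ge0.\tag{5}$$

### A.1. Proof of Lemma 3.2

Projection is non-expansive, so
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\alpha\langle\nabla g_{i_t}(w_t),w_t-w^*\rangle+\alpha^2L^2 .$$
Summing and using convexity gives (i).

Let $\Delta=w_t-w'_t$ and $G=\nabla g_{i_t}(w_t)-\nabla g_{i_t}(w'_t)$. The next squared distance is at most $\|\Delta\|^2-2\alpha\langle G,\Delta\rangle+\alpha^2\|G\|^2$. Moreover,
$$\langle G,\Delta\rangle=B_{i_t}(w_t,w'_t)+B_{i_t}(w'_t,w_t)\ge B_{i_t}(w_t,w'_t)\ge0 .$$
For (ii), (4) and $\alpha\beta\le1$ give $\alpha^2\|G\|^2\le\alpha\langle G,\Delta\rangle$. For (iii), use $\|G\|\le2L$. □

### A.2. Proof of Lemma 3.3

With replacement, $i_t$ is independent of the earlier indices, so $\rho=0$.

Without replacement, keep all earlier passes. In the current permutation, exchange $j$ with the entry used at step $t$. The result is a uniform permutation conditioned on $i_t=j$. Before step $t$, the two sequences differ in at most one position. The runs agree up to that position and are within $2\alpha L$ just after it. Fewer than $|P_k|$ common steps follow, and Lemma 3.2(ii) or (iii) gives the stated $\rho$. The argument applies to $w_t$ and $w'_t$ under the same coupling. □

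Since $i_t$ is uniform on $P_k$, the lemma implies, for both $v_t=w_t$ and $v_t=w'_t$,
$$\mathbb ER_{P_k}(v_t)\le\mathbb Eg_{i_t}(v_t)+L\rho.\tag{6}$$
Also, $\mathbb Eg_{i_t}(w^*)=\mathbb ER_{P_k}(w^*)=R(w^*)$.

### A.3. Proof of Lemma 3.4

Let $\hat G=\frac1{|Q|}\sum_{j\in Q}\nabla f(u,z_j)$ and $G=\mathbb E[\hat G\mid\mathcal F]$. By convexity, and because $u$ is independent of the block,
$$\mathbb E\frac1{|Q|}\sum_{j\in Q}f(X,z_j)\ge\mathbb Ef(u,z)+\mathbb E\langle\hat G,X-u\rangle .$$
We have $\mathbb E\langle G,X-u\rangle=0$, because $G$ is $\mathcal F$-measurable. Given $\mathcal F$, the terms of $\hat G$ are i.i.d., so
$$\mathbb E\|\hat G-G\|^2\le\mathbb E\|\nabla f(u,z)\|^2/|Q|.$$
Cauchy–Schwarz and $\|X-u\|\le D$ complete the proof. □

## B. Generalization Bound under Smoothness

### B.1. Proof of Proposition 4.1

Define
$$h(w,z)=g(w,z)-g(w^*,z)-\langle\nabla g(w^*,z),w-w^*\rangle,$$
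$$H(w)=\mathbb E_zh(w,z),\qquad\Lambda(w)=\langle\nabla R(w^*),w-w^*\rangle .$$
The functions $h(\cdot,z)$ and $H$ are convex, $\beta$-smooth and nonnegative on $\mathbb R^d$. By optimality of $w^*$, $\Lambda\ge0$ on $W$. Finally, $\mathcal E=H+\Lambda$.

Fix a stage and drop the subscript $k$. Write $h_P$ and $h_Q$ for the means of $h(\cdot,z_j)$ over the pool and over the newest block. Put $\eta=\varepsilon+LD/\sqrt{|P|}$.

**(1) The pool.** For any random $V\in W$,
$$R_P(V)-R_P(w^*)=h_P(V)+\Lambda(V)+\langle\nabla R_P(w^*)-\nabla R(w^*),V-w^*\rangle .$$
The last term has expectation at least $-LD/\sqrt{|P|}$. Hence (b) gives
$$\mathbb Eh_P(X)+\mathbb E\Lambda(X)\le\eta,\qquad\mathbb Eh_P(Y)\le\eta.\tag{7}$$

**(2) The newest block.** In an expectation involving only $Y$ and the pool, (a) lets us replace $Q$ by an independent uniform $\ell$-subset of $P$. The mean over such a subset is unbiased, and its variance is at most $1/\ell$ times the mean square over $P$. With (5) and (7), this gives
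$$\mathbb Eh_Q(Y)=\mathbb Eh_P(Y),\qquad\mathbb E\|\nabla h_Q(Y)-\nabla h_P(Y)\|^2\le\frac{2\beta\eta}\ell.\tag{8}$$

The functions $h(\cdot,z_j)$ and $g_j$ differ by an affine function, so they have the same Bregman divergence. Using (c), then (8), then convexity of $h_P$, we obtain
$$\begin{aligned}\mathbb Eh_Q(X)&\le\mathbb E\big[h_Q(Y)+\langle\nabla h_Q(Y),X-Y\rangle\big]+\delta\\
&\le\mathbb E\big[h_P(Y)+\langle\nabla h_P(Y),X-Y\rangle\big]+D\sqrt{2\beta\eta/\ell}+\delta\\
&\le\mathbb Eh_P(X)+\frac\eta2+\frac{\beta D^2}\ell+\delta .\end{aligned}\tag{9}$$
The last line also uses $\sqrt{2ab}\le a/2+b$. No symmetry of $X$ is needed.

**(3) The population.** Apply Lemma 3.4 with $f=h$ and $\mathcal F=\mathcal F_{k-1}$, and use (5):
$$\mathbb EH(u)\le\mathbb Eh_Q(X)+D\sqrt{2\beta\,\mathbb EH(u)/\ell}\le\mathbb Eh_Q(X)+\tfrac12\mathbb EH(u)+\frac{\beta D^2}\ell .$$
Together with (9), this gives
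$$\mathbb EH(u)\le2\,\mathbb Eh_P(X)+\eta+2\delta+4\beta D^2/\ell .$$
Since $\Lambda$ is affine, $\mathbb E\Lambda(u)=\mathbb E\Lambda(X)$. By (7),
$$2\,\mathbb EH(u)+\mathbb E\Lambda(u)\le6\eta+4\delta+8\beta D^2/\ell.\tag{10}$$

**(4) The average.** Let $s=\|\bar x-\bar u\|$. Smoothness and (5) give
$$H(\bar x)\le H(\bar u)+s\sqrt{2\beta H(\bar u)}+\tfrac\beta2s^2\le2H(\bar u)+\beta s^2 .$$
Also $\mathbb E\Lambda(\bar x)=\mathbb E\Lambda(\bar u)$. By convexity of $H$, (1) and (10),
$$\mathbb E\,\mathcal E(\bar x)\le\frac1K\sum_k(6\eta_k+4\delta_k)+\beta D^2\Big(\frac8\ell+\frac1K\Big).$$
The claim follows from
$$\frac1K\sum_k\frac1{\sqrt{|P_k|}}\le\frac1{K\sqrt\ell}\Big(2\sqrt r+\frac{K-r}{\sqrt r}\Big)\le\frac2{\sqrt{r\ell}}.\qquad\square$$

### B.2. Proof of Theorems 4.2 and 4.3

Let $T_0=T/K$. Take $(X_k,Y_k)=(w_t,w'_t)$, where $t$ is uniform over stage $k$ and independent of everything else. Then $\mathbb E[X_k\mid\mathcal F_{k-1}]=u_k$. We check the three conditions of Proposition 4.1.

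*Condition (a).* For a permutation $\pi$ of $P_k$, set $\tilde z_j=z_{\pi(j)}$ and $\tilde i_t=\pi^{-1}(i_t)$ within the stage. The pair $(\tilde z,\tilde i)$ has the same law as $(z,i)$, and $\tilde z_{\tilde i_t}=z_{i_t}$. The shadow run starts from a fixed point, so it depends only on these values and is unchanged.

*Condition (b).* Lemma 3.2(i) applies to both runs on the stage. With (6), it gives
$$\varepsilon_k=\frac{D^2}{2\alpha T_0}+\frac{\alpha L^2}2+L\rho .$$

*Condition (c).* Summing Lemma 3.2(ii) over the stage gives
$$\sum_tB_{i_t}(w_t,w'_t)\le D^2/\alpha.\tag{11}$$
On $W\times W$, the function $B_j$ is $\beta D$-Lipschitz in each argument. For the first argument, its gradient is $\nabla g_j(w)-\nabla g_j(v)$. For the second, use
$$B_j(w,v)-B_j(w,v')=-B_j(v,v')+\langle\nabla g_j(v')-\nabla g_j(v),w-v\rangle\le\beta D\|v-v'\|$$
and exchange $v$ and $v'$. Lemma 3.3, the nonnegativity of $B_j$ and $|P_k|\le r\ell$ now give, for each step $t$,
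$$\begin{aligned}\frac1\ell\sum_{j\in Q_k}\mathbb EB_j(w_t,w'_t)&\le\frac1\ell\sum_{j\in Q_k}\mathbb E[B_j(w_t,w'_t)\mid i_t=j]+2\beta D\rho\\&\le r\,\mathbb EB_{i_t}(w_t,w'_t)+2\beta D\rho .\end{aligned}$$
By (11), we may take $\delta_k=rD^2/(\alpha T_0)+2\beta D\rho$.

Proposition 4.1 now yields
$$\mathbb E\,\mathcal E(\bar w_T)\le\Phi+\frac{7rKD^2}{\alpha T}+3\alpha L^2+(6L+8\beta D)\rho .$$
Setting $\rho=0$ gives Theorem 4.2, and setting $\rho=2\alpha L$ gives Theorem 4.3. □

### B.3. Proof of Corollary 4.4

If $\alpha>1/\beta$, then $\beta D^2/\sqrt n>LD\ge\mathcal E(\bar w_T)$, and there is nothing to prove. Otherwise substitute $r\ell=rK=n$ and $T\ge n^2$ into Theorem 4.3, whose bound also dominates (2). The coefficient of $LD/\sqrt n$ is at most $12+7+15$. The coefficient of $\beta D^2/\sqrt n$ is $9+16$. □

### B.4. Proof of Theorem 4.5

Take $X_k=x_k$, and let $Y_k$ be the minimizer of $R_{P_k}$ over $W$ with least norm. It is a symmetric function of the pool, so (a) holds. Condition (b) holds with $\varepsilon_k=\mathbb E[R_{P_k}(x_k)-R_{P_k}(Y_k)]$.

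By optimality, $\langle\nabla R_{P_k}(Y_k),x_k-Y_k\rangle\ge0$. Therefore
$$\sum_{j\in Q_k}\mathbb EB_j(x_k,Y_k)\le\sum_{j\in P_k}\mathbb EB_j(x_k,Y_k)\le|P_k|\,\varepsilon_k ,$$
and (c) holds with $\delta_k=r\varepsilon_k$. Apply Proposition 4.1. □

## C. Generalization Bound under Non-Smoothness

### C.1. Proof of Theorem 5.1 and Remark 5.4

Here $P_k=Q_k$. Let $X_k\in W$ be any random points with $\mathbb E[X_k\mid\mathcal F_{k-1}]=u_k$. By (1), convexity and Lemma 3.4,
$$\mathbb ER(\bar x)\le\frac1K\sum_k\mathbb ER(u_k)+\frac{LD}{\sqrt K}\le\frac1K\sum_k\mathbb ER_{Q_k}(X_k)+\frac{LD}{\sqrt\ell}+\frac{LD}{\sqrt K}.\tag{12}$$

For an $\varepsilon$-accurate optimizer take $X_k=x_k$. The first term on the right is then at most $R(w^*)+\varepsilon$.

For SWA, let $X_k$ be a uniformly chosen iterate of stage $k$. By (6), and by Lemma 3.2(i) applied to the whole run, the first term is at most
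$$R(w^*)+\frac{D^2}{2\alpha T}+\frac{\alpha L^2}2+L\rho ,$$
with $\rho=0$ or $\rho=2\alpha L\sqrt\ell$. For the stated parameters, the excess risk is at most $LD(4n^{-1/4}+n^{-1/2})$.

For Remark 5.4, let $\tilde g=g+\frac\kappa2\|w-w^*\|^2$. This loss is convex, its gradients on $W$ have norm at most $L+\kappa D$, and its excess risk relative to $w^*$ is at least $\mathcal E$. Moreover,
$$\tilde g_{i_t}(w_t)-\tilde g_{i_t}(w^*)\le\langle\nabla g_{i_t}(w_t),w_t-w^*\rangle+\kappa D^2 .$$
The second inequality of Lemma 3.2(i) does not use convexity. Applying (12) to $\tilde g$ therefore adds at most $\kappa D^2+2\kappa D^2$ to (3). □

### C.2. An Adversary with Memory

Let $\mathcal D$ be uniform on $Z=\{1,\dots,2n\}$, and fix a capacity $m\in\{1,\sqrt n\}$. A *state* is a pair of disjoint sets $A,U\subset Z$ with $|U|<m$. We call $A$ the archive and $U$ the buffer. Both start empty.

When a value outside $A\cup U$ is read, it is added to $U$. If $U$ thereby reaches size $m$, it is merged into $A$ and emptied. Thus $A\cup U$ is always the set of values read so far.

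Take orthonormal vectors $e_A$ for $A\subset Z$ and $f_z$ for $z\in Z$. Define the *target* of a state, and a convex set for each $z$, by
$$y(A,U)=\frac18\Big(e_A+\frac1{\sqrt m}\sum_{z\in U}f_z\Big),\qquad C_z=\operatorname{conv}\big(\{0\}\cup\{y(A,U):z\in A\cup U\}\big).$$
All of these lie in the ball of radius $1/4$.

**Lemma C.1.** *Read any sequence with at most $n$ distinct values, and let $z$ be a value that does not occur in it.*

*(i) The current target lies in $C_{z'}$ for every $z'$ read so far.*

*(ii) The targets travel a total distance of at most $n/(2\sqrt m)$.*

*(iii) If $m=\sqrt n$, every convex combination of visited targets is at distance at least $n^{-1/4}/14$ from $C_z$.*

*(iv) If $m=1$, every visited target is at distance at least $1/8$ from $C_z$.*

*Proof.* Part (i) holds by definition.

For (ii), there are at most $n$ additions without a merge, each of length $1/(8\sqrt m)$. There are at most $n/m$ merges, each of length at most $\sqrt3/8$.

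For (iii), let $\mathcal A$ be the set of visited archives, so that $|\mathcal A|\le m+1$. Put
$$\nu=\frac1{\sqrt m}\sum_{A\in\mathcal A}e_A-f_z,\qquad\|\nu\|^2\le3 .$$
Every visited target has inner product $1/(8\sqrt m)$ with $\nu$. Now consider a generator $y(A,U)$ of $C_z$. If $A\notin\mathcal A$, its inner product with $\nu$ is at most zero. If $A\in\mathcal A$, then $z\notin A$, so $z\in U$ and the inner product is zero. The distance is therefore at least $1/(8\sqrt{3m})\ge n^{-1/4}/14$.

For (iv), a visited target is $e_A/8$ with $z\notin A$, and the $e_A$ coordinate vanishes on $C_z$. □

For $\lambda,b>0$, let $\psi(s)=bs^2/2$ for $s\le\lambda/b$, and $\psi(s)=\lambda s-\lambda^2/(2b)$ otherwise. Define
$$p_z(y)=\psi(\operatorname{dist}(y,C_z)).$$
This is a Moreau envelope of $\lambda\operatorname{dist}(\cdot,C_z)$, so it is convex, $\lambda$-Lipschitz and $b$-smooth. It vanishes at $0$, and
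$$\psi(s)\ge\tfrac12\min\{bs^2,\lambda s\}.\tag{13}$$

### C.3. Proof of Theorem 5.3

For the upper bound, take $K=\sqrt n$. Theorem 4.5 with $r=K$ gives $(12LD+9\beta D^2)/\sqrt n$. Theorem 5.1 with $r=1$ gives $2LD\,n^{-1/4}$. Use the better of the two.

For the lower bound, take $m=\sqrt n$ and scale the construction by $D$. Let $W$ be the ball of radius $D/2$, and use the loss $p_z$ with $\lambda=L$ and $b=\beta$. The optimizer reads each pool and outputs its current target. By Lemma C.1(i), this target minimizes every loss read so far.

At least half of $Z$ is never read. By Lemma C.1(iii) and (13), every convex combination of the checkpoints has excess risk at least
$$\frac1{784}\min\Big\{\frac{\beta D^2}{\sqrt n},\frac{LD}{n^{1/4}}\Big\}.$$
The term $LD/\sqrt n$ is the minimax bound of Section 3.1. □

### C.4. Proof of Theorem 5.2

Rescaling the domain and the loss replaces $\alpha$ by $\alpha L/D$. We may therefore assume $L=D=1$, $\alpha\le n^{-1/4}$ and $M=n/\alpha^2$.

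Use $p_z$ with $\lambda=1/2$ and $b=1/\alpha$. Then $y-\alpha\nabla p_z(y)$ lies on the segment from $y$ to its projection onto $C_z$. In particular, this step does not increase the distance to any point of $C_z$.

**(1) The intended path.** Put $a=\alpha/4$. A *history* $s$ is a sequence in $Z$ of length at most $T$, and $sz$ denotes its extension by $z$. Let $y^*_s$ be the target after reading $s$.

Set $y_\emptyset=y^*_\emptyset$, and define recursively
$$y_{sz}=y_s-\alpha\nabla p_z(y_s)+c_{sz}.$$
Here $c_{sz}$ moves the point $y_s-\alpha\nabla p_z(y_s)$ straight toward $y^*_{sz}$ by distance $a^2$, stopping at the target if it is closer than that. By convexity, every $y_s$ lies in the ball of radius $1/4$.

Consider the prefixes of any history with at most $n$ distinct values. By Lemma C.1(i), $y^*_{sz}\in C_z$. Hence
$$\|y_{sz}-y^*_{sz}\|\le\big(\|y_s-y^*_s\|+\|y^*_{sz}-y^*_s\|-a^2\big)_+ .$$
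Every step that ends off target subtracts the full $a^2$. Telescoping and Lemma C.1(ii) show that the number of prefixes with $y_s\ne y^*_s$ is at most
$$\frac n{2a^2\sqrt m}=\frac{8M}{\sqrt m}.\tag{14}$$

**(2) A convex loss that realizes the path.** Add a new orthonormal vector $v_s$ for each history, and put $\omega_s=(y_s,av_s)$. For $|s|<T$ define
$$G_{s,z}=\frac1\alpha\big(-c_{sz},\ a(v_s-v_{sz})\big),\qquad\phi_z(w)=\max\Big\{-\frac{a^2}{2\alpha},\ \max_{|s|<T}\langle G_{s,z},w-\omega_s\rangle\Big\}.$$
For $w=(y,v)$, let $g(w,z)=p_z(y)+\phi_z(w)$. Since $\|G_{s,z}\|\le\sqrt{a^4+2a^2}/\alpha\le1/2$, this loss is convex and $1$-Lipschitz. Let $W$ be the ball of radius $1/2$, which contains every $\omega_s$, and start at $w_1=\omega_\emptyset$.

For any history $s'\ne s$,
$$\alpha\langle G_{s,z},\omega_{s'}-\omega_s\rangle=-\langle c_{sz},y_{s'}-y_s\rangle+a^2\langle v_s-v_{sz},v_{s'}-v_s\rangle\le\frac{a^2}2-a^2<0 .$$
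So at $\omega_s$, with $|s|<T$, the maximum defining $\phi_z$ is attained only by the term $s$, whose value is zero. The loss is differentiable there, and
$$\omega_s-\alpha\nabla g(\omega_s,z)=\omega_{sz}.$$
By induction, SGD is at $\omega_s$ after reading $s$, whatever the sampling rule.

Finally,
$$\alpha\langle G_{s,z},-\omega_s\rangle=\langle c_{sz},y_s\rangle-a^2\le-\tfrac34a^2 .$$
Thus $\phi_z(0)=-a^2/(2\alpha)$, which is the minimum of $\phi_z$. Hence $0$ minimizes every loss, and
$$\mathcal E(w)\ge\mathbb E_zp_z(y).\tag{15}$$

**(3) Part (a).** Take $m=\sqrt n$. An off-target iterate is within $1/2$ of its target. By (14) and $T\ge112M$, the $y$-part of $\bar w_T$ is within
$$\frac{4M}{T\sqrt m}\le\frac{n^{-1/4}}{28}$$
of a convex combination of visited targets. By Lemma C.1(iii), its distance from $C_z$ is at least $n^{-1/4}/28$ for every unread $z$. Unread values have probability at least $1/2$. Since $\alpha\le n^{-1/4}$, (13) and (15) give
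$$\mathcal E(\bar w_T)\ge\frac14\min\Big\{\frac{n^{-1/2}}{784\,\alpha},\frac{n^{-1/4}}{56}\Big\}\ge\frac{n^{-1/4}}{3136}.$$

**(4) Part (b).** Take $m=1$. By (14), all but $8M$ iterates are on target. For these, Lemma C.1(iv), (13) and (15) give
$$\mathcal E(w_t)\ge\frac14\min\Big\{\frac1{64\alpha},\frac1{16}\Big\}\ge\frac1{256}.\qquad\square$$

## D. Proof of Theorem 6.1

**(1) The problem.** Let $\mathcal D$ be uniform on $Z=\{1,\dots,2n\}$. Set $\mu=(2n)^{-1/2}$ and $\gamma=10^{-4}n^{-9/2}$. With orthonormal vectors $e_A$ and $f_z$ as in Appendix C.2, define
$$v_A=e_A+\mu\sum_{z\in A}f_z,\qquad W=\operatorname{conv}\{v_A:A\subset Z\}.$$
The diameter of $W$ is at most $\sqrt3$. Put $\lambda_A(w)=\langle w,e_A\rangle$, so that $w=\sum_A\lambda_A(w)v_A$ on $W$. The loss is
$$g(w,z)=q_z(w)+\langle\zeta_z,w\rangle,\qquad q_z(w)=\frac12\sum_{A\not\ni z}\lambda_A(w)^2,\qquad\zeta_z=\gamma\Big(\sum_{z'\in Z}f_{z'}-2nf_z\Big).$$
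We have $\|\zeta_z\|\le b:=2\gamma n$. The loss is therefore convex, $1$-smooth and $2$-Lipschitz on $W$. Since $\mathbb E\zeta_z=0$ and $R(v_Z)=0$,
$$\mathcal E(w)=\mathbb E_zq_z(w)\ge\lambda_A(w)^2/4\quad\text{whenever }|A|\le n.\tag{16}$$

**(2) The pool pulls toward a bad vertex.** Fix the data and a stage. Let $A$ be the set of values in the pool, and let $\bar\zeta$ be the pool mean of $\zeta_{z_j}$. The $f_z$ coordinate of $\bar\zeta$ is at most $-\gamma$ for $z\in A$, and equals $\gamma$ otherwise. Hence $\langle\bar\zeta,v_{A'}-v_A\rangle\ge\gamma\mu$ for every $A'\ne A$. Since $\|w-v_A\|\le2(1-\lambda_A(w))$ on $W$,
$$\langle\bar\zeta,w-v_A\rangle\ge\gamma\mu\,(1-\lambda_A(w))\ge\frac{\gamma\mu}4\|w-v_A\|^2.\tag{17}$$

**(3) SGD reaches that vertex.** Write $d_t=\|w_t-v_A\|^2$, $\xi_t=\zeta_{z_{i_t}}$ and $a_t=\|\nabla q_{z_{i_t}}(w_t)\|$. Because $z_{i_t}\in A$, we have $\langle\nabla q_{z_{i_t}}(w_t),w_t-v_A\rangle=a_t^2$. Expanding one step and using $\alpha\le1/2$ gives
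$$d_{t+1}\le d_t-\alpha a_t^2-2\alpha\langle\xi_t,w_t-v_A\rangle+2\alpha^2b^2 .$$

Cut the stage into segments of $|P_k|$ steps, and consider the first $m\le n$ steps of a segment starting at $t_0$. Under either sampling mode, $\xi_t$ has conditional mean $\bar\zeta$ given the run up to $t_0$. Also,
$$\|w_t-w_{t_0}\|\le\alpha\sum_s(a_s+b),$$
where $s$ ranges over these $m$ steps.

Sum the one-step inequality, replacing $w_t$ by $w_{t_0}$ in the inner product. The replacement costs at most $2\alpha^2bm\sum_s(a_s+b)$. We absorb the $a_s$ using $2\alpha^2bm\,a_s\le\alpha a_s^2+\alpha^3b^2m^2$. The remaining error is at most
$$\alpha^3b^2m^3+2\alpha^2b^2m^2+2\alpha^2b^2m\le5\alpha^2b^2n^2m .$$
With (17) and $\theta=\alpha\gamma\mu/2$, we obtain
$$\mathbb Ed_{t_0+m}\le(1-m\theta)\,\mathbb Ed_{t_0}+5\alpha^2b^2n^2m .$$
Here $m\theta\le1$. Iterating over segments shows that after $s\ge J$ steps of the stage,
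$$\mathbb Ed_t\le\frac{5\alpha^2b^2n^2}\theta+4e^{-\theta s}\le20\sqrt2\cdot10^{-4}+4e^{-7}<0.01 .$$
Hence $\mathbb E\lambda_A(w_t)\ge1-\mathbb E\sqrt{d_t}\ge0.9$.

**(4) Conclusion.** By (16) and Jensen's inequality, $\mathbb E\,\mathcal E(w_t)\ge0.81/4>1/5$, which is (a).

If $K=1$, the set $A$ is the same throughout the run. For $T\ge10J$, at least nine tenths of the iterates satisfy $\mathbb E\lambda_A(w_t)\ge0.9$, and $\lambda_A\ge0$ on $W$. Thus $\mathbb E\lambda_A(\bar w_T)\ge0.81$ and $\mathbb E\,\mathcal E(\bar w_T)\ge0.81^2/4>1/7$, which is (b). □
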